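# A Sharp Bound on the Total Mean Variance Index of Independent Predictors, and the Size of the Screened Model

Claude

*Autonomous unpublished manuscript*

The mean variance (MV) screening procedure of Cui, Li, and Zhong retains all active predictors with high probability, but their theory does not say how many predictors must be retained. That number is governed by the sum of the MV indices. We determine the supremum of this sum over all dimensions, all mutually independent continuous predictors, and all responses with $R$ classes. It equals $1/12$ for $R=2$. As $R\to\infty$, it equals

$$\pi^{-2}\{2\log R-\log\log R-\log(4\pi)+2\gamma\}+o(1),$$

where $\gamma$ is Euler's constant. We also treat prescribed class probabilities, provided that almost all the mass lies in classes of probability polynomially small in $R$. We then consider the original sure screening conditions, with a diverging number of classes and a polynomially vanishing signal. If the predictors can be split into a fixed number of groups with mutual independence inside each group, our formula gives the worst-case model size needed by any sure screening procedure, and MV screening attains it.

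KEY WORDS: Discriminant analysis; Gumbel distribution; Minimum model size; Sure screening property

## 1. INTRODUCTION

A screening procedure should keep the active predictors and few others. Fan and Lv (2008) addressed both requirements for linear models. Fan and Song (2010) and Fan, Feng, and Song (2011) controlled the selected size in generalized linear and additive models. They did so by bounding the sum of the marginal utilities through the largest eigenvalue of a covariance matrix.

For a categorical response, Cui, Li, and Zhong (2015) introduced the model-free MV index and the screening procedure MV-SIS. They allowed the number $R$ of classes to diverge, but gave no bound on the selected size. Later work includes fused filters (Yan et al. 2018), the null distribution of the index (Cui and Zhong 2019), and grouped screening for classification (Sang and Dang 2023). We know of no work that determines how large the sum of the MV indices can be.

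Two upper bounds follow from standard tools when the predictors are independent. The covariance argument gives $(R-1)/\pi^2$. The entropy method, used on the discrete cube by Impagliazzo, Moore, and Russell (2014), gives $2\pi^{-2}\log R$ when combined with the sharp transportation inequality on an interval (Rothaus 1980; Weissler 1980; Otto and Villani 2000). Maximizing the sum is also a quantization problem. In that field, Zhang, Yang, and Wei (1997) found the logarithmic correction to the entropy bound for finite alphabets and a fixed positive rate. Our dimension is unrestricted, so the rate may vanish, and we also seek the constant term.

We find the largest sum exactly for two classes, and up to an additive $o(1)$ for many classes. The main difficulty is that the classes cannot all be optimal at once. Each would like to occupy the upper tail of its own additive score, and these tails must overlap. Treating the classes separately gives the constant $2$ in place of $2\gamma$. We show that, for nearly extremal responses, the tails asymptotically leave at least as much uncovered probability as independent events would. Hoehner and Kur (2025) proved a result in this spirit for antipodal families of congruent spherical caps. Our scores are non-Gaussian and need have no symmetry.

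Section 2 states the bound and its consequence for screening. Section 3 gives examples, Section 4 gives two extensions, and Section 5 lists what remains open. All proofs of the stated results are in the Appendix.

## 2. THE TOTAL INDEX AND THE SCREENED MODEL

### 2.1 The Largest Total Index

Let $Y$ take the values $1,\ldots,R$ with positive probabilities $\mathbf p=(p_1,\ldots,p_R)$. Let $X_1,\ldots,X_p$ have continuous distribution functions $F_k$, and write $F_{kr}$ for the distribution function of $X_k$ given $Y=r$. The MV index of $X_k$ is

$$\omega_k=\sum_{r=1}^R p_r\int\{F_{kr}(x)-F_k(x)\}^2\,dF_k(x).$$

Let $S(\mathbf p)$ be the supremum of $\sum_k\omega_k$ over all dimensions $p$ and all joint laws in which the predictors are mutually independent and $Y$ has probabilities $\mathbf p$. Let $S_R$ be the supremum of $S(\mathbf p)$ over vectors with at most $R$ entries.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Put $I(t)=\varphi\{\Phi^{-1}(t)\}$ and $H(\mathbf p)=\sum_r p_r\log(1/p_r)$. We begin with bounds that hold for every $R$.

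**Proposition 2.1.**

(1) If the predictors are pairwise independent, then $\sum_k\omega_k\le (R-1)/\pi^2$.

(2) For every $\mathbf p$,
$$S(\mathbf p)\le\min\Big\{\frac{2H(\mathbf p)}{\pi^2},\ \frac{\pi}{24}\sum_r\frac{I(p_r)^2}{p_r}\Big\}.$$

(3) $S_2=1/12$, attained by splitting one predictor at its median.

Thus a binary response gains nothing in total by depending on many independent predictors. With many classes the picture changes. Define

$$\psi(t)=2\log t-\log\log t-\log(4\pi)+2\gamma,\qquad t>1.$$

**Theorem 2.1.** [Sharp Bound] Let $R\to\infty$.

(1) Suppose that $\mathbf p$ has at most $R$ entries and that $\sum_r p_r\mathbf 1\{p_r>R^{-\delta}\}\to0$ for some fixed $\delta>0$. Then
$$\pi^2S(\mathbf p)=\sum_r p_r\,\psi(1/p_r)+o(1).\tag{2.1}$$

(2) With no restriction on the class probabilities,
$$\pi^2S_R=\psi(R)+o(1).\tag{2.2}$$

At most $S_R/\nu$ independent predictors can have index at least $\nu$. For small $\nu$, this count is attained to the same precision.

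**Theorem 2.2.** [Extremal Model] Let $R\to\infty$ and $0<\nu\le(\log R)^{-11}$. There are
$$s=\frac{\psi(R)+o(1)}{\pi^2\nu}$$
independent uniform predictors, and a function $Y$ of them with $R$ equally likely values, such that $\omega_k\ge\nu$ for all $k\le s$.

### 2.2 The Model Size Needed for Sure Screening

Let $\mathcal D$ be the set of predictors on which the conditional law of $Y$ depends. Given $n$ independent observations, MV-SIS ranks the predictors by the empirical version $\hat\omega_k$ of $\omega_k$. The first two conditions below are those of Cui, Li, and Zhong (2015).

(C1) For fixed $c_1,c_2>0$, all class probabilities lie in $[c_1/R_n,c_2/R_n]$, and $R_n=O(n^\kappa)$.

(C2) For a fixed $c>0$, every $k\in\mathcal D$ has $\omega_k\ge\nu_n:=2cn^{-\tau}$.

(D) The predictors can be partitioned into $\lambda$ groups, each consisting of mutually independent predictors.

Here $\lambda$ is a fixed positive integer, and the partition need not be known. Dependence between groups is arbitrary. Condition (D) covers $(\lambda-1)$-dependent sequences and independent blocks of size at most $\lambda$. Put

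$$d_n(t)=\Big\lfloor\frac{\lambda\{\psi(R_n)+t\}}{\pi^2\nu_n}\Big\rfloor.$$

**Theorem 2.3.** [Optimal Model Size] Suppose that $R_n\to\infty$, $R_n=O(n^\kappa)$, $p\ge n$ and $\log p=O(n^\alpha)$, where $\alpha,\tau>0$ and $\alpha+2\tau+\kappa<1$. Fix $t>0$.

(1) Under (C1), (C2) and (D), the $d_n(t)$ predictors ranked highest by MV-SIS contain $\mathcal D$ with probability tending to one.

(2) Consider any procedure that retains at most $d_n(-t)$ predictors. There are models satisfying (C1), (C2) and (D), with equally likely classes, under which its probability of retaining $\mathcal D$ tends to zero.

*Remark.* Part (2) covers randomized procedures and procedures that use all predictors jointly. If $R_n\asymp n^\kappa$, the optimal size is asymptotic to $\lambda\kappa(\pi^2c)^{-1}n^\tau\log n$. The covariance argument gives only $O(n^{\tau+\kappa})$.

## 3. EXAMPLES

*Example 3.1.* (Median Splits) Let $R=2^j$, and let $Y$ record the side of the median on which each of $j$ independent predictors falls. The total index is $j/12$. This is optimal for $j=1$, but its ratio to $S_R$ tends to $\pi^2/(24\log2)\approx0.59$.

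*Example 3.2.* (Pairwise Independence) Let $Y$ be uniform on $\{0,1\}^j$ and $R=2^j$. For each nonzero $k\in\{0,1\}^j$, put $X_k=\{(k^{\mathrm T}Y\bmod2)+V_k\}/2$. Here the $V_k$ are independent uniform variables, independent of $Y$. The predictors are pairwise independent and each has index $1/12$, so the total is $(R-1)/12$. Thus no argument that uses only covariances of functions of single predictors can give a logarithmic bound.

Table 1 evaluates the bounds for equally likely classes. The lower bound is $m(R)^2/\pi^2$, where $m(R)$ is the expected maximum of $R$ independent standard normal variables; see (A.11).

Table 1. Bounds on $S(\mathbf p)$ for equally likely classes

| $R$ | Lower bound | $\psi(R)/\pi^2$ | Proposition 2.1(2) | Proposition 2.1(1) |
|---|---|---|---|---|
| 10 | 0.24 | 0.24 | 0.40 | 0.91 |
| 100 | 0.64 | 0.64 | 0.93 | 10.03 |
| 1000 | 1.06 | 1.06 | 1.40 | 101.22 |

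## 4. SOME EXTENSIONS

### 4.1 Gaussian Copulas

Condition (D) requires some exact independence. For Gaussian copulas, an eigenvalue condition gives the same leading term.

**Proposition 4.1.** Suppose that the variables $\Phi^{-1}\{F_k(X_k)\}$ are jointly normal, with largest covariance eigenvalue at most $\lambda$. Then
$$\sum_k\omega_k\le 2\lambda H(\mathbf p)/\pi^2.$$
If $\lambda$ is a fixed integer and this assumption replaces (D), then Theorem 2.3(1) holds with $2\log R_n$ in place of $\psi(R_n)$. Theorem 2.3(2) holds unchanged.

### 4.2 Screening by Class Means

The same expansion holds for the between-class variance of normal predictors.

**Corollary 4.1.** As $R\to\infty$, the supremum of $\sum_k\operatorname{var}\{E(X_k\mid Y)\}$ is $\psi(R)+o(1)$. The supremum is over all dimensions, independent standard normal predictors, and responses with at most $R$ classes.

This quantity is also the largest reduction in mean squared error achievable by an $R$-point quantizer of a standard normal vector of unrestricted dimension.

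## 5. DISCUSSION

Under the conditions of Theorem 2.3, a diverging number of classes costs a logarithmic factor in model size. No procedure improves on MV-SIS even in the constant term of that factor. This is a worst-case statement, and particular models may need far fewer predictors.

We have not determined $S_R$ for fixed $R\ge3$, and our proof gives no rate for the remainder in (2.2). For Gaussian copulas we have matched only the leading term, and only for integer $\lambda$. We do not know whether (2.1) holds under the sole assumption $\max_rp_r\to0$.

## APPENDIX

Put $U_k=F_k(X_k)$ and $\Delta_{kr}(u)=\mathbb P(U_k\le u\mid Y=r)-u$. Each $U_k$ is uniform, and $\omega_k=\sum_rp_r\int_0^1\Delta_{kr}^2$. The $U_k$ are mutually independent unless stated otherwise.

Let $\mathcal H$ be the Hilbert space of absolutely continuous $f$ on $[0,1]$ with $\int f=0$ and $\|f\|^2:=\pi^{-2}\int f'^2<\infty$. The Cauchy–Schwarz and Poincaré inequalities give

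$$\sup|f|\le\max f-\min f\le\pi\|f\|,\qquad \operatorname{var}f:=\int f^2\le\|f\|^2.\tag{A.1}$$

Write $\Lambda(f)=\log\int e^f$. By Taylor's theorem and (A.1),

$$\Lambda(f)=\{1+O(\|f\|)\}\operatorname{var}(f)/2\qquad(\|f\|\le1).\tag{A.2}$$

A *score* is a finite sum $T=\sum_kf_k(U_k)$ with $f_k\in\mathcal H$. We set $\|T\|^2=\sum_k\|f_k\|^2$ and $\Lambda(T)=\log Ee^T$.

For class $r$, define $f_{kr}\in\mathcal H$ by $f_{kr}'=-\pi^2\Delta_{kr}$. Put
$$T_r=\sum_kf_{kr}(U_k),\qquad B_r=\|T_r\|^2,\qquad \ell_r=\log(1/p_r).$$
Integration by parts gives $E\{f(U_k)\mid Y=r\}=-\int f'\Delta_{kr}$ for $f\in\mathcal H$. Hence, without any independence assumption,

$$E(T_r\mid Y=r)=B_r,\qquad \pi^2\sum_k\omega_k=\sum_rp_rB_r.\tag{A.3}$$

Every $f_{kr}$ belongs to the set $\mathcal K$ of $f\in\mathcal H$ with $f'(u)=\pi^2\{u-G(u)\}$ for some nondecreasing $G:[0,1]\to[0,1]$. By Helly's theorem and bounded convergence, $\mathcal K$ is compact in $\mathcal H$.

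The non-strict form of the first lemma is dual to the transportation inequality cited in Section 1. We need strictness, so we give a variational proof in the manner of Rothaus (1980).

**Lemma A.1.** Every nonzero $f\in\mathcal H$ satisfies $\Lambda(f)<\|f\|^2/2$.

*Proof.* The functional $\Lambda(f)-\|f\|^2/2$ is at most $\pi\|f\|-\|f\|^2/2$. Bounded sequences in $\mathcal H$ have subsequences that converge weakly and uniformly, so the functional attains its maximum. It suffices to show that every maximizer $f$ is zero.

By the Euler–Lagrange equation, $y(t)=f(t/\pi)-\Lambda(f)$ satisfies
$$y''=1-e^y\ \text{ on }[0,\pi],\qquad y'(0)=y'(\pi)=0.$$
Suppose that $y$ is not constant. Put $w=e^y-1$ and $z=\operatorname{sgn}(y)\{2(e^y-1-y)\}^{1/2}$. Then $y'^2+z^2$ is a constant $a^2>0$, and $dy/dz=z/w$. The time between consecutive zeros of $y'$ is therefore
$$\int_{-a}^a\frac zw\,\frac{dz}{\sqrt{a^2-z^2}}.$$

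The function $w-\log(1+w)-w^2/\{2(1+w/3)^2\}$ vanishes at zero. Its derivative, $w\{(1+w)^{-1}-(1+w/3)^{-3}\}$, has the sign of $w$ on $(-1,\infty)$. Thus $z^2>w^2/(1+w/3)^2$ for $w\ne0$, which gives $z/w>1-z/3$. The displayed time then exceeds $\pi$, contradicting the boundary conditions. □

Jensen's inequality gives $Ee^{T_r}\ge p_re^{B_r}$. Together with Lemma A.1, this yields

$$B_r-\ell_r\le\Lambda(T_r)\le B_r/2,\qquad\text{and so}\qquad B_r\le2\ell_r.\tag{A.4}$$

*Proof of Proposition 2.1.* Under pairwise independence, $\operatorname{var}T_r\le B_r$. Hence
$$p_rB_r=\operatorname{cov}(T_r,\mathbf 1\{Y=r\})\le\{B_rp_r(1-p_r)\}^{1/2}.$$
Thus $p_rB_r\le1-p_r$, which proves (1). The entropy bound in (2) follows from (A.3) and (A.4).

For the other bound we use

$$\sqrt{8/\pi}\;t(1-t)\le I(t)\le\{2t(1-t)/\pi\}^{1/2}.\tag{A.5}$$

To verify this, let $g$ be either $I(t)-\sqrt{8/\pi}\,t(1-t)$ or $2t(1-t)/\pi-I(t)^2$. In both cases $g(0)=g(1/2)=g'(1/2)=0$. Since $I'=-\Phi^{-1}$ and $II''=-1$, the derivative $g'$ is convex on $(0,1/2]$. So $g$ first increases and then decreases there, and $g\ge0$. Symmetry gives (A.5).

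Let $f^*$ be the decreasing rearrangement of $f\in\mathcal H$. The one-dimensional Pólya–Szegő inequality states that $\|f^*\|\le\|f\|$. With $a=(\pi^3/24)^{1/2}$, we get
$$\int_0^tf^*=-\int_0^1\{\min(u,t)-ut\}(f^*)'(u)\,du\le\frac{\pi t(1-t)}{\sqrt3}\|f\|\le a\|f\|I(t).$$
The last expression is the integral of the upper $t$ quantiles of $N(0,a^2\|f\|^2)$.

For centered variables, this comparison for all $t$ is equivalent to the convex order, and that order is preserved by independent sums (Shaked and Shanthikumar 2007, sec. 3.A). Thus $T_r$ is below $N(0,a^2B_r)$ in the convex order, and
$$p_rB_r=E(T_r\mathbf 1\{Y=r\})\le a\sqrt{B_r}\,I(p_r).$$
This gives $p_rB_r\le a^2I(p_r)^2/p_r$ and completes (2).

For two classes, this bound equals $\pi I(p_1)^2/(24p_1p_2)$, which is at most $1/12$ by (A.5). A median split has $|\Delta_{1r}(u)|=\min(u,1-u)$, so its index is $1/12$. □

Call a sequence of scores *regular* if
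$$\|T\|\to\infty,\qquad \operatorname{var}T\sim\|T\|^2,\qquad\sum_k\|f_k\|^4=o(\|T\|^2).$$
The next two lemmas hold for arbitrary sequences. Their conclusions are therefore uniform over families that satisfy the hypotheses uniformly.

**Lemma A.2.** If all $f_k\in\mathcal K$, $\|T\|\to\infty$ and $\Lambda(T)\sim\|T\|^2/2$, then the sequence is regular.

*Proof.* Fix $\theta\in(0,1)$. By Lemma A.1 and compactness, there is $c_\theta>0$ such that $\|f\|^2/2-\Lambda(f)\ge c_\theta\|f\|^2$ for all $f\in\mathcal K$ with $\|f\|\ge\theta$. The deficits $\|f_k\|^2/2-\Lambda(f_k)$ are nonnegative and sum to $o(\|T\|^2)$. So the terms with $\|f_k\|\ge\theta$ contribute $o(\|T\|^2)$ to $\|T\|^2$.

Since $\mathcal K$ is bounded, it follows that $\sum_k\|f_k\|^4\le\{\theta^2+o(1)\}\|T\|^2$. By (A.2), also $2\Lambda(T)\le\{1+O(\theta)\}\operatorname{var}T+o(\|T\|^2)$. Let $\theta\to0$ and use $\operatorname{var}T\le\|T\|^2$. □

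The following tail bound uses exponential tilting, as in Bahadur and Ranga Rao (1960).

**Lemma A.3.** For a regular sequence,
$$\sup_{y\in\mathbb R}e^{y-\Lambda(T)}\mathbb P(T>y)\le\frac{1+o(1)}{\sqrt{2\pi}\,\|T\|}.$$

*Proof.* Let $dQ=e^{T-\Lambda(T)}d\mathbb P$. The $U_k$ remain independent under $Q$. The expression to be bounded is $E_Q\chi_0(T-y)$, where $\chi_0(x)=e^{-x}\mathbf 1\{x>0\}$.

Fix $\epsilon\in(0,1)$. Take a Fejér probability density $h$ with mass at least $1-\epsilon$ in $(-\epsilon,\epsilon)$. Its Fourier transform is supported in some interval $[-L,L]$. The function
$$\chi(x)=\frac{e^{2\epsilon}}{1-\epsilon}\int\chi_0(x+\epsilon-z)h(z)\,dz$$
dominates $\chi_0$. By Fourier inversion,
$$E_Q\chi_0(T-y)\le\frac{e^{2\epsilon}}{2\pi(1-\epsilon)}\int_{-L}^L|E_Qe^{itT}|\,dt.$$

Suppose that $\|f_k\|\le\theta$. The $Q$-density of $U_k$ is at least $e^{-\pi\theta}$, so $\operatorname{var}_Qf_k\ge e^{-\pi\theta}\operatorname{var}f_k$. Apply $\cos x\le1-x^2/2+x^4/24$ to the difference of two independent copies of $tf_k(U_k)$. For $|t|\le L$, this gives
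$$|E_Qe^{itf_k(U_k)}|^2\le1-t^2(1-L^2\pi^2\theta^2/12)\operatorname{var}_Qf_k.$$

The terms with $\|f_k\|>\theta$ have total $\mathbb P$-variance at most $\theta^{-2}\sum_k\|f_k\|^4=o(\|T\|^2)$. Bound their characteristic functions by one. For small fixed $\theta$, we eventually have
$$|E_Qe^{itT}|\le\exp\{-(1-\epsilon)t^2\|T\|^2/2\}\qquad(|t|\le L).$$
Integrate and let $\epsilon\to0$. □

Define the normalized scores
$$Z_r=T_r-\Lambda(T_r)-\ell_r+\tfrac12\log(4\pi\ell_r).$$
By (A.3) and (A.4),

$$x_r:=B_r-\psi(1/p_r)\le2E(Z_r\mid Y=r)-2\gamma.\tag{A.6}$$

Suppose that $\ell_r\to\infty$ and $B_r\sim2\ell_r$. Then (A.4) gives $\Lambda(T_r)\sim\ell_r$, so $T_r$ is regular by Lemma A.2. Lemma A.3 yields

$$\mathbb P(Z_r>y)\le\{1+o(1)\}p_re^{-y}\quad\text{uniformly in }y\in\mathbb R.\tag{A.7}$$

**Lemma A.4.** There is an absolute constant $C$ such that $x_r\le C$ for every class of every model with independent predictors and at least two classes.

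*Proof.* Otherwise $x_r\to\infty$ along some sequence. Since $B_r\le2\ell_r$, this forces $\ell_r\to\infty$ and $B_r\sim2\ell_r$. By (A.7), eventually $\mathbb P(Z_r>y\mid Y=r)\le2e^{-y}$ for all $y$. Hence $E(Z_r\mid Y=r)\le2$, contradicting (A.6). □

The next lemma is the main step. We condition on all but a small random set of predictors, which leaves a Gaussian problem of bounded dimension. Perturbations of bounded variance were used to study extremes of a Gaussian field by Biskup and Louidor (2016).

**Lemma A.5.** Let $\ell\to\infty$ and fix $K\ge1$. Let $\mathcal G$ be a set of classes on which $\ell\le\ell_r\le K\ell$ and, uniformly, $B_r=2\ell_r+o(\ell)$. Then, for every real $x$,
$$\liminf\mathbb P\Big(\max_{r\in\mathcal G}Z_r\le x\Big)\ge\exp(-e^{-x}).$$

*Proof.* All class indices below range over $\mathcal G$. Uniformly in $r$, we have (A.7) and

$$\Lambda(T_r)=\ell_r+o(\ell),\qquad\operatorname{var}T_r=2\ell_r+o(\ell),\qquad\sum_k\|f_{kr}\|^4=o(\ell).\tag{A.8}$$

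*Step 1: splitting the scores.* Fix $\sigma>0$. Put $\eta=\sigma^2/(2\ell)$ and $\sigma_r^2=2\eta\ell_r\in[\sigma^2,K\sigma^2]$. Independently of the predictors, form a set $A$ by including each $k$ independently with probability $\eta$. Define
$$V_r=\sum_{k\in A}f_{kr}(U_k),\qquad Z_r'=Z_r-V_r,\qquad c_{rs}=\sum_{k\in A}\int f_{kr}f_{ks}.$$

As functions of $A$, the quantities $c_{rs}$ and $\|V_r\|^2$ have means $\eta\operatorname{cov}(T_r,T_s)$ and $\eta B_r$. Their variances, and also $E\max_{k\in A}\|f_{kr}\|^4$, are at most
$$\eta\max_r\sum_k\|f_{kr}\|^4=o(1).$$
So there is a sequence $\theta\to0$ such that, with probability $1-o(1)$ uniformly in $r$,
$$\max_{k\in A}\|f_{kr}\|\le\theta,\qquad|c_{rr}-\sigma_r^2|\le\theta,\qquad\big|\|V_r\|^2-\sigma_r^2\big|\le\theta.$$
Call $r$ *typical* when these inequalities hold. This property depends only on $A$.

Given $A$, the variables $V_r$ and $Z_r'$ are independent. For typical $r$, (A.2) gives $\Lambda(V_r)=\sigma_r^2/2+o(1)$. The score $T_r-V_r$ is regular, with squared norm $2\ell_r+o(\ell)$, and $\Lambda(T_r-V_r)=\Lambda(T_r)-\Lambda(V_r)$. Lemmas A.3 and A.1 therefore give, for large $\ell$,

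$$\mathbb P(Z_r'>y\mid A)\le\{1+o(1)\}p_re^{-y-\sigma_r^2/2},\qquad E(e^{tV_r}\mid A)\le e^{K\sigma^2t^2}.\tag{A.9}$$

These bounds are uniform in $A$, typical $r$, and real $y,t$.

*Step 2: few classes matter.* Fix $M>0$ and let
$$\mathcal C=\{r:\ r\text{ is typical and }Z_r'>-M\}.$$
By (A.9), eventually $E|\mathcal C|\le2e^M$.

Since $A$ is independent of $Z_r$, (A.7) shows that the probability that some atypical class has $Z_r>x$ is $o(1)$. A typical $r\notin\mathcal C$ with $Z_r>x$ must have $V_r>M+x$ and $Z_r'>x-V_r$. Given $A$, this has probability at most
$$2p_re^{-x}E\big(e^{V_r}\mathbf 1\{V_r>M+x\}\mid A\big)\le2p_re^{4K\sigma^2-2x-M}.$$
Consequently,

$$\mathbb P(Z_r>x\text{ for some }r\notin\mathcal C)\le2e^{4K\sigma^2-2x-M}+o(1).\tag{A.10}$$

*Step 3: the remaining covariances are asymptotically nonnegative.* Fix $M'>M$ and let $\mathcal C^*=\{r:Z_r>-M'\}$. This set is independent of $A$, and eventually $E|\mathcal C^*|\le2e^{M'}$. A member of $\mathcal C\setminus\mathcal C^*$ has $V_r<M-M'$. So (A.9) gives
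$$\mathbb P(\mathcal C\not\subseteq\mathcal C^*)\le2e^{2M-M'+K\sigma^2}.$$

The quadratic form $\|T\|^2-\operatorname{var}T$ is nonnegative by (A.1). It is $o(\ell)$ at $T_r$ and $T_s$, and hence also at $T_r+T_s$. Fix $\epsilon>0$. If $\operatorname{cov}(T_r,T_s)\le-\epsilon\ell$, Lemma A.1 gives
$$\Lambda(T_r+T_s)\le\ell_r+\ell_s-\epsilon\ell+o(\ell).$$
By (A.8), membership of both classes in $\mathcal C^*$ requires $T_r+T_s\ge2\ell_r+2\ell_s-o(\ell)$. By Markov's inequality, this has probability at most $p_rp_se^{-\epsilon\ell+o(\ell)}$. Summing over pairs, $\mathcal C^*$ contains no such pair with probability tending to one.

Now condition on the predictors and apply Chebyshev's inequality over $A$. Since $|\mathcal C^*|$ is bounded in probability,
$$\max_{r,s\in\mathcal C^*}|c_{rs}-\eta\operatorname{cov}(T_r,T_s)|\to0\quad\text{in probability}.$$
As $\epsilon$ and $M'$ were arbitrary, $\min_{r,s\in\mathcal C}c_{rs}\ge-o_P(1)$.

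*Step 4: Gaussian comparison.* Let $\mathcal F$ be generated by $A$ and the $U_k$ with $k\notin A$. It determines $\mathcal C$, the $c_{rs}$ and the $Z_r'$. Put $g_r=1-\Phi\{(x-Z_r')/\sigma_r\}$. We claim that
$$\mathbb P(Z_r\le x\text{ for all }r\in\mathcal C\mid\mathcal F)\ge\prod_{r\in\mathcal C}(1-g_r)-o_P(1).$$

By Steps 2 and 3, it suffices to consider deterministic sequences of conditioning values with $|\mathcal C|$ bounded and $\min c_{rs}\ge-o(1)$. Pass to a subsequence on which $|\mathcal C|$ is constant and the matrix $(c_{rs})$ converges. The summands of each $V_r$ are bounded by $\pi\theta\to0$. By the Lindeberg theorem, $(V_r)_{r\in\mathcal C}$ converges to a centered normal vector with positive variances and nonnegative covariances.

The limiting distribution function is continuous, so the distribution functions converge uniformly. Slepian's (1962) inequality states that the distribution function of such a vector is at least the product of its marginals. This proves the claim.

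*Step 5: averaging.* Let $\xi,\xi'$ be further independent standard normal variables. Then $g_r$ is the conditional probability that $Z_r'+\sigma_r\xi>x$. Also, $g_r^2$ is at most the conditional probability that $Z_r'+\sigma_r(\xi+\xi')/2>x$. Integrating (A.9) over these normal variables gives
$$E\sum_{r\in\mathcal C}g_r\le e^{-x}+o(1),\qquad E\sum_{r\in\mathcal C}g_r^2\le e^{-x-\sigma^2/4}+o(1).$$
Since $0\le e^{-g}-(1-g)\le g^2$ on $[0,1]$, we have $\prod(1-g_r)\ge\exp(-\sum g_r)-\sum g_r^2$. Jensen's inequality and (A.10) now give
$$\liminf\mathbb P\Big(\max_{r\in\mathcal G}Z_r\le x\Big)\ge\exp(-e^{-x})-e^{-x-\sigma^2/4}-2e^{4K\sigma^2-2x-M}.$$
Let $M\to\infty$ and then $\sigma\to\infty$. □

For the lower bounds, we transfer partitions of Gaussian space to uniform predictors.

**Lemma A.6.** Let $Y$ be a function of $\zeta\sim N(0,I_q)$ with finitely many values, and put $\Gamma=\sum_j\operatorname{var}\{E(\zeta_j\mid Y)\}$. For every $N$, there is a function of $qN$ independent uniform predictors with the same class probabilities as $Y$, for which every predictor satisfies
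$$\pi^2qN\omega_k\ge\big(\sqrt\Gamma-C\sqrt{q/N}\big)_+^2.$$
Here $C$ is an absolute constant.

*Proof.* Every symmetric matrix is orthogonally similar to one with constant diagonal. After rotating $\zeta$, we may therefore assume that $\operatorname{var}\{E(\zeta_j\mid Y)\}=\Gamma/q$ for every $j$.

Divide the predictors into $q$ blocks of size $N$. Let $e(u)=\sqrt2\cos(\pi u)$, so that $\|e\|^2=\operatorname{var}e=1$. Let $W_j=N^{-1/2}\sum e(U_k)$, summed over block $j$, and let $H_N$ be its continuous distribution function. Realize $\zeta_j$ as $\Phi^{-1}\{H_N(W_j)\}$, and define $Y$ from these variables.

Rio (2009) proved that a standardized sum of $N$ independent, identically distributed variables with finite fourth moment is within $O(N^{-1/2})$ of $N(0,1)$ in quadratic Wasserstein distance. The quantile coupling attains this distance, so $E(W_j-\zeta_j)^2\le C^2/N$.

For $k$ in block $j$, symmetry gives $E\{e(U_k)\mid Y\}=N^{-1/2}E(W_j\mid Y)$. Also,
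$$[E\{e(U_k)\mid Y=r\}]^2=\Big(\int e'\Delta_{kr}\Big)^2\le\pi^2\int\Delta_{kr}^2.$$
Thus $\pi^2N\omega_k\ge\operatorname{var}\{E(W_j\mid Y)\}$. The triangle inequality in $L^2$ completes the proof. □

*Proof of Theorem 2.1.* We first prove the lower bound in (2.1). Let $m(t)=\int x\,d\{\Phi(x)^t\}$. The classical expansion of the expected normal maximum (Cramér 1946, sec. 28.6) gives $m(t)^2=\psi(t)+o(1)$ as $t\to\infty$. It extends from integer to real $t$ by monotonicity.

Take independent standard normal $\zeta_r$, and let $Y$ minimize $-\log\Phi(\zeta_r)/p_r$ over $r$. These variables are exponential with rates $p_r$. Hence $\mathbb P(Y=r)=p_r$, and their minimum is standard exponential and independent of $Y$. Given $Y=r$, the distribution function of $\zeta_r$ is therefore $\Phi^{1/p_r}$. Letting $N\to\infty$ in Lemma A.6 gives

$$\pi^2S(\mathbf p)\ge\Gamma\ge\sum_rp_r\,m(1/p_r)^2.\tag{A.11}$$

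The hypothesis implies $\max_rp_r\to0$, so the lower bound follows.

For the upper bound, choose models within $o(1)$ of $S(\mathbf p)$. By (A.3), we must show that $\limsup Ex_Y\le0$. The lower bound gives $Ex_Y\ge-o(1)$, and Lemma A.4 gives $x_Y\le C$. Put $\ell=\delta\log R$ and
$$\mathcal G=\{r:\ \ell\le\ell_r\le2\log R,\ x_r\ge-\sqrt\ell\}.$$
The hypothesis, the bound $\mathbb P(\ell_Y>2\log R)\le1/R$, and Markov's inequality for $C-x_Y$ show that $\mathbb P(Y\notin\mathcal G)\to0$. By (A.4), Lemma A.5 applies to $\mathcal G$.

Let $Z^*=\max_{r\in\mathcal G}Z_r$, and let $W$ have the Gumbel distribution function $\exp(-e^{-x})$, whose mean is $\gamma$. For $M>0$,
$$E(Z_Y\mathbf 1\{Y\in\mathcal G\})\le E\max(Z^*,-M)+M\,\mathbb P(Y\notin\mathcal G).$$
By (A.7), eventually $\mathbb P(Z^*>y)\le2e^{-y}$. Lemma A.5 and the reverse Fatou lemma, applied to the tail integral over $[-M,\infty)$, bound the upper limit of the right side by $E\max(W,-M)$. This tends to $\gamma$ as $M\to\infty$.

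By (A.6), the classes in $\mathcal G$ therefore contribute at most $o(1)$ to $Ex_Y$. The others contribute at most $C\,\mathbb P(Y\notin\mathcal G)=o(1)$. This proves (2.1).

Equal probabilities give the lower bound in (2.2). For the upper bound, choose $\mathbf p$ with $S(\mathbf p)=S_R-o(1)$. Proposition 2.1 gives $H(\mathbf p)\ge\{1-o(1)\}\log R$. Let $\beta=\mathbb P(p_Y>R^{-1/2})$. Since $E(\ell_Y-\log R)_+\le E(1/p_Y)/R\le1$, we have
$$H(\mathbf p)\le(1-\beta/2)\log R+1.$$
Hence $\beta\to0$, and (2.1) applies. Finally, $\psi$ is increasing and concave on $[e,\infty)$, and eventually $1/p_r\ge e$ for all $r$. Jensen's inequality gives $E\psi(1/p_Y)\le\psi(R)$. □

*Proof of Theorem 2.2.* We use random frequencies, as in Alon and Roichman (1994). Let $h=\lceil\log^5R\rceil$ and $q=2h$. For $k_1,\ldots,k_h\in\{1,\ldots,R\}$, define unit vectors
$$a_r=h^{-1/2}\big(\cos(2\pi rk_j/R),\ \sin(2\pi rk_j/R)\big)_{j\le h}\in\mathbb R^q.$$
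Put $\rho=(2\log R/h)^{1/2}$. If the $k_j$ are independent and uniform, Hoeffding's inequality gives $\mathbb P(a_r^{\mathrm T}a_{r'}>\rho)\le1/R$ for $r\ne r'$. This inner product depends only on $r-r'$ modulo $R$. So some choice of frequencies makes all these inner products at most $\rho$.

Fix such a choice, and let $Y$ maximize $a_r^{\mathrm T}\zeta$ for $\zeta\sim N(0,I_q)$. For large $R$ the vectors are distinct, so the maximizer is almost surely unique. An orthogonal map permutes the $a_r$ cyclically, so the classes are equally likely.

The Sudakov–Fernique inequality says that larger increment variances give a larger expected maximum for centered normal vectors. Since $|a_r-a_{r'}|^2\ge2(1-\rho)$, it yields
$$\sqrt\Gamma\ge E(a_Y^{\mathrm T}\zeta)\ge\sqrt{1-\rho}\;m(R).$$
Put
$$b=\{\sqrt{1-\rho}\;m(R)-(\log R)^{-3/4}\}^2=\psi(R)+o(1),\qquad N=\lfloor b/(\pi^2q\nu)\rfloor.$$
The condition on $\nu$ gives $\sqrt{q/N}=O(1/\log R)$. For large $R$, Lemma A.6 supplies $s=qN$ predictors with $\omega_k\ge b/(\pi^2qN)\ge\nu$. Since $q\nu\to0$, we have $\pi^2\nu s=\psi(R)+o(1)$. □

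The response function just constructed is locally constant almost everywhere. Indeed, the transformations in Lemma A.6 are continuous almost everywhere, and ties have probability zero. The response depends on each of the $s$ predictors, since each has a positive index.

*Proof of Theorem 2.3.* Choose $\tau'\in(\tau,(1-\alpha-\kappa)/2)$. Under (C1), Theorem 2.1 of Cui, Li, and Zhong (2015) gives, for some $b>0$,
$$\mathbb P\Big(\max_k|\hat\omega_k-\omega_k|>cn^{-\tau'}\Big)=O\big(p\exp\{-bn^{1-2\tau'-\kappa}+(1+\kappa)\log n\}\big)=o(1).$$
Outside this event, every predictor ranked at least as high as some active predictor has $\omega_k\ge\nu_n-2cn^{-\tau'}$. Condition (D) gives $\sum_k\omega_k\le\lambda S_{R_n}=O(\log n)$. The number of such predictors is therefore at most
$$\frac{\lambda S_{R_n}}{\nu_n-2cn^{-\tau'}}=\frac{\lambda\{\psi(R_n)+o(1)\}}{\pi^2\nu_n}.$$
This proves (1).

For (2), take the response function and the number $s$ from Theorem 2.2, with $\nu=\nu_n$. Then $\lambda s-d_n(-t)\to\infty$, and eventually $\lambda s\le p$.

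Form $s$ independent blocks of $\lambda$ standard normal variables, with correlation $1-\epsilon$ inside each block. Add $p-\lambda s$ independent standard normal variables, and apply $\Phi$ to all coordinates. Condition (D) holds. Choose one member of each block uniformly and independently, and apply the response function to the chosen predictors. Each choice defines a model satisfying (C1) and (C2). The joint predictor density is positive, so $\mathcal D$ is exactly the chosen set.

For fixed $n$, let $\epsilon\to0$. By local constancy, all $\lambda^s$ choices give the same $n$ labels with probability tending to one. Take $\epsilon$ small enough that this probability is at least $1-1/n$. Outside an event of probability $1/n$, the sample then agrees with one that is independent of the choice.

A set that omits $j_i$ members of block $i$ contains an independent uniform choice with probability $\prod_i(1-j_i/\lambda)$. Here $\sum_ij_i\ge\lambda s-d_n(-t)$. The average success probability is thus at most
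$$\exp[-\{\lambda s-d_n(-t)\}/\lambda]+1/n\to0.$$
Some choice has success probability no greater than this average. □

*Proof of Proposition 4.1.* Chen, Dafnis, and Paouris (2015, Theorem 1) proved the following. If $\xi_k$ are jointly normal and standard, with covariance matrix at most $\lambda$ times the identity, then
$$E\prod_kg_k(\xi_k)\le\prod_k\{Eg_k(\xi_k)^\lambda\}^{1/\lambda}$$
for all nonnegative measurable $g_k$. With Lemma A.1 and Jensen's inequality, this gives
$$B_r/\lambda-\ell_r\le\log Ee^{T_r/\lambda}\le B_r/(2\lambda).$$
Thus $B_r\le2\lambda\ell_r$, and (A.3) proves the stated bound. Use it in place of $\lambda S_{R_n}$ in the proof of Theorem 2.3(1). The models constructed for Theorem 2.3(2) have Gaussian copulas with largest eigenvalue at most $\lambda$. □

*Proof of Corollary 4.1.* The construction in (A.11), with equal probabilities, gives the lower bound. For the upper bound, any response can be realized as a function of the predictors and one extra independent normal variable. Including that variable cannot decrease the sum $\Gamma$. Letting $N\to\infty$ in Lemma A.6 gives $\Gamma\le\pi^2S_R$, and (2.2) applies. □
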